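# A Short Proof of the Efficiency of Augmented Minimax Linear Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirshberg and Wager showed that a linear functional of a regression function can be estimated efficiently by debiasing a plug-in estimator with minimax linear weights. We give a short proof of their theorem in both its asymptotic and finite sample forms. A separating hyperplane in $\mathbb R^{n+1}$ provides weights that are close to the Riesz representer and have negligible worst-case bias. Completing a square transfers both properties to the minimax weights. The argument uses no dual optimization problem, and it shows that the regression estimator need not be consistent.

## 1 Introduction

Let $(Y_1,Z_1),\dots,(Y_n,Z_n)$ be independent draws from a distribution $P$ on $\mathbb R\times\mathcal Z$, and consider the estimand

$$\psi(m)=\mathbb E\,h(Z,m),\qquad m(z)=\mathbb E[Y\mid Z=z],$$

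where $h(z,\cdot)$ is a known linear functional.

**Example 1** (Missing Outcomes). Let $Z=(X,W)$, where $W\in\{0,1\}$ records whether an outcome was observed, and let $h(Z,m)=m(X,1)$. If outcomes are missing at random, $\psi(m)$ is their population mean.

Given a regression estimator $\hat m$ and a class $\mathcal F$ describing its possible errors, the augmented minimax linear estimator of Hirshberg and Wager (2021), henceforth HW, is

$$\hat\psi=\frac1n\sum_{i=1}^n\big[h(Z_i,\hat m)-\hat\gamma_i(\hat m(Z_i)-Y_i)\big],\qquad 
\hat\gamma=\operatorname*{argmin}_{\gamma\in\mathbb R^n}\Big\{I(\gamma)^2+\frac{\sigma^2}{n^2}\sum_{i=1}^n\gamma_i^2\Big\}. \tag{1}$$

Here $\sigma>0$ is a tuning parameter and $I$ is the maximal imbalance,

$$I(\gamma)=\sup_{f\in\mathcal F}L_\gamma(f),\qquad L_\gamma(f)=\frac1n\sum_{i=1}^n\big[h(Z_i,f)-\gamma_if(Z_i)\big].$$

HW's main result is that $\hat\psi$ is efficient under Donsker conditions, with no smoothness assumption on the Riesz representer $\gamma_\psi$ of $\psi$. They state it asymptotically as their Theorem 1 and in finite samples as their Theorem 2. We prove both.

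### 1.1 Correcting the Oracle Weights

The simplest way to study a minimizer is to compare it with a competitor. The usual competitor for $\hat\gamma$ is the vector of oracle weights $\gamma_\psi(Z_i)$. Its imbalance is of order $n^{-1/2}$, so this comparison does not show that the imbalance of $\hat\gamma$ is negligible.

There is a better competitor nearby. The oracle weights already have imbalance $o_P(n^{-1/2})$ on the functions in $\mathcal F$ of small empirical norm. On each of the other functions, a small change in the weights is enough to remove the imbalance. By convexity, a single small change does this for all of $\mathcal F$ at once, up to $o_P(n^{-1/2})$. We compare $\hat\gamma$ with the weights corrected in this way.

### 1.2 Definitions

We write $Pf$ and $P_nf$ for population and sample means, and $\langle\cdot,\cdot\rangle_Q$ and $\|\cdot\|_Q$ for the inner product and norm of $L_2(Q)$. For vectors in $\mathbb R^n$ we put $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|_n$. A function used as a vector stands for its values at $Z_1,\dots,Z_n$. Let

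$$\lambda=\sigma^2/n,\qquad \varepsilon=Y-m(Z),\qquad h_\gamma(z,f)=h(z,f)-\gamma(z)f(z),$$

so that the objective in (1) is $I(\gamma)^2+\lambda\|\gamma\|_n^2$.

The gauge of an absolutely convex class is $\|f\|_{\mathcal F}=\inf\{a>0:f\in a\mathcal F\}$. It is finite exactly on $\operatorname{span}\mathcal F$, where $|L_\gamma(f)|\le I(\gamma)\|f\|_{\mathcal F}$. We put $\mathcal F_r=\{f\in\mathcal F:\|f\|_P\le r\}$. Closures and orthogonal complements are taken in $L_2(P)$ unless stated otherwise. As usual, suprema and minimizers are assumed measurable.

### 1.3 Setting

We make the following assumptions throughout.

- The function $m$ lies in a linear space $\mathcal M$ of square integrable functions, and $v(z)=\operatorname{Var}(Y\mid Z=z)$ is bounded.
- The class $\mathcal F$ is absolutely convex, $M=\sup_{f\in\mathcal F}\|f\|_\infty$ is finite, and $\sup_{f\in\mathcal F}|h(z,f)|<\infty$ for each $z$.
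- The functional $\psi(f)=Ph(\cdot,f)$ is $L_2(P)$-continuous on $\mathcal M+\operatorname{span}\mathcal F$.

The objective in (1) is then finite and strongly convex, so $\hat\gamma$ exists and is unique. It depends only on $Z_1,\dots,Z_n$. Let $\gamma_\psi\in\overline{\operatorname{span}}\,\mathcal F$ be the Riesz representer, defined by $\psi(f)=\langle\gamma_\psi,f\rangle_P$ for $f\in\operatorname{span}\mathcal F$. Put

$$\iota_\gamma(y,z)=h(z,m)-\psi(m)+\gamma(z)(y-m(z)),\qquad \iota=\iota_{\gamma_\psi}.$$

Regularity and efficiency refer to the same submodels as in HW. Call a path $P_t$ through $P$, differentiable in quadratic mean, *admissible* if its regression functions $m_t$ lie in $\mathcal M$, $\|m_t-m\|_P\to0$, and the variables $(Y-m_t(Z))^2$ under $P_t$ are uniformly integrable. For the regularity and efficiency claims only, we assume as HW do that bounded functions are dense in $\mathcal M^\perp$.

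**Theorem 1.** *Fix $\sigma>0$. Suppose that $\mathcal F$, $\gamma_\psi\mathcal F$ and $h(\cdot,\mathcal F)$ are Donsker, and that $\sup_{f\in\mathcal F_r}\|h(\cdot,f)\|_P\to0$ as $r\to0$.*

*(a) The weights satisfy $\|\hat\gamma-\gamma_\psi\|_n=o_P(1)$ and $I(\hat\gamma)=o_P(n^{-1/2})$.*

*(b) If $\|\hat m-m\|_{\mathcal F}=O_P(1)$, then*

$$\hat\psi-\psi(m)=P_n\iota+o_P(n^{-1/2}). \tag{2}$$

*Hence $\sqrt n(\hat\psi-\psi(m))\Rightarrow N(0,V)$ when $V=P\iota^2$ is finite.*

*(c) Let $V<\infty$ and $\mathcal M\subseteq\overline{\operatorname{span}}\,\mathcal F$. Then any estimator satisfying (2) is regular. If also $v\gamma_\psi\in\overline{\mathcal M}$, it is efficient.*

**Remark 1.** This contains Theorem 1 of HW, in which finiteness of $V$ is implicit. The bound on $I(\hat\gamma)$ is an additional conclusion. We do not use their assumptions that $\mathcal F$ is pointwise closed and that $\|\hat m-m\|_n=o_P(1)$. In particular, one may take $\hat m=0$ whenever $\|m\|_{\mathcal F}<\infty$.

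**Remark 2.** Regularity has its standard meaning relative to a tangent set (van der Vaart, 1998, Section 25.3): for each score, one uses a path with that score along which the estimand has its pathwise derivative. This is also what HW's proof verifies. In Appendix B.2 we show that the stronger property of regularity along *every* admissible path holds for $\hat\psi$ whenever it holds for any estimator.

### 1.4 Comparison with the Original Proof

HW's is the only proof we know at this level of generality. It has three substantial parts, found in Appendices A.2, A.4 and B.2 of the arXiv version.

The first identifies $\hat\gamma$ with a limit of approximate solutions to an infinite-dimensional least squares problem. It uses Fenchel–Rockafellar duality and Goldstine's theorem, followed by a localized analysis of the excess loss. The second bounds the bias by introducing another weighting problem, with a data-dependent class and a different penalty, and proving that the two dual problems have nearly the same solution. Lemmas 3 and 4 below replace both parts. They also give Theorem 1 directly, without passing through finite sample bounds.

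The third part constructs submodels by nonlinear tilting and the implicit function theorem. We use a linear tilt followed by an explicit shift of the outcome.

Several ideas are retained from HW: the error decomposition and noise bound, the regularized representer and critical radii in Theorem 2, the routine empirical process estimates, and the test functions that identify the tangent space. None of their results is assumed.

### 1.5 Comparison with Other Work on Balancing and Regularization

Comparison with oracle weights is a familiar device for balancing estimators (Athey, Imbens and Wager, 2018; Kallus, 2020). Hirshberg, Maleki and Zubizarreta (2019, Section 1.1) explain why it stops at order $n^{-1/2}$, and note that sharper analyses rely on weights that balance better than the oracle. They prove negligible bias for a retargeted mean when $\mathcal F$ is a ball in a reproducing kernel Hilbert space.

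The closest result to the imbalance bound in Theorem 1(a) is due to Kong (2025, Theorem 2). It gives imbalance $o_P(n^{-1/2})$ under the same Donsker conditions and the further assumption $\|\gamma_\psi\|_{\mathcal F}<\infty$, for weights that minimize bias plus a multiple of the standard deviation. Kong's Remark 3 conjectures the same behavior for the mean squared error criterion (1). Theorem 1 confirms this without the further assumption. Gu, Yin, Cai and Fan (2026) use an inequality similar to (5) below to show that oracle weights are feasible for a different balancing program.

Our two lemmas are standard in kind. Lemma 3 is a form of the Hahn–Banach theorem, and the same duality connects variational and approximate source conditions in inverse problems (Flemming, 2012). Lemma 4 adapts the completion of squares used to analyze Tikhonov regularization (e.g., Burger and Osher, 2004). What we add is their use together on the weighting problem.

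## 2 Bounding the Estimation Error

For any function $\gamma$, linearity gives

$$\hat\psi-\psi(m)-P_n\iota_\gamma=\underbrace{L_{\hat\gamma}(\hat m-m)}_{\text{bias}}+\underbrace{\langle\hat\gamma-\gamma,\varepsilon\rangle_n}_{\text{noise}}. \tag{3}$$

Suppose $\gamma$ depends on the data only through $Z_1,\dots,Z_n$. Given these variables, the noise term has mean zero and variance at most $\|v\|_\infty\|\hat\gamma-\gamma\|_n^2/n$. By Chebyshev's inequality, with probability at least $1-\delta$,

$$\sqrt n\,\big|\hat\psi-\psi(m)-P_n\iota_\gamma\big|\le\sqrt n\,I(\hat\gamma)\,\|\hat m-m\|_{\mathcal F}+\sqrt{\|v\|_\infty/\delta}\;\|\hat\gamma-\gamma\|_n \tag{4}$$

whenever the gauge is finite. It remains to bound $I(\hat\gamma)$ and $\|\hat\gamma-\gamma\|_n$. We bound them together, in three steps.

**Step 1.** Standard empirical process estimates show that a centered imbalance process $\ell$ satisfies

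$$\ell(f)\le A+B\|f\|_n\quad\text{for all }f\in\mathcal F. \tag{5}$$

For Theorem 1, we have $\ell=L_{\gamma_\psi}$, $A=o_P(n^{-1/2})$ and $B=o_P(1)$.

**Step 2.** By separation, moving the weights a distance at most $B$ removes the term $B\|f\|_n$ (Lemma 3).

**Step 3.** We compare $\hat\gamma$ with the moved weights (Lemma 4).

The proofs are in the appendices. Parts (a) and (b) of Theorem 1 require only Appendices A.1 and B.1.

### 2.1 Finite sample results

Let $R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|n^{-1}\sum_ie_ig(Z_i)|$, where the $e_i$ are independent uniform signs, independent of the data.

**Theorem 2.** *Let $Q=P$ or $Q=P_n$, and suppose that $\mathcal F$ is closed in $L_2(Q)$. Then $\|\gamma_\psi-g\|_Q^2+\lambda\|g\|_{\mathcal F}^2$ has a minimizer $g=\tilde\gamma$, unique in $L_2(Q)$. Put $a=\|\tilde\gamma\|_{\mathcal F}$. Let $\bar\gamma=\tilde\gamma$ if $Q=P$, and $\bar\gamma=\gamma_\psi$ if $Q=P_n$. For $\delta>0$, let $r=r_1\vee r_2$, where*

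$$r_1=\inf\Big\{s>0:R_n(\mathcal F_s)\le\frac{s^2}{64M}\Big\},\qquad r_2=\inf\Big\{s>0:R_n(h_{\bar\gamma}(\cdot,\mathcal F_s))\le\frac{\delta s^2}{2}\Big\}.$$

*With probability at least $1-2\delta-\exp\{-nr^2/(50M^2)\}$,*

$$\|\hat\gamma-\tilde\gamma\|_n^2\le r^4/\lambda+(4a+2)r^2,\qquad I(\hat\gamma)\le r^2+(3a+1)\lambda, \tag{6}$$

*and*

$$\sqrt n\,\big|\hat\psi-\psi(m)-P_n\iota_{\tilde\gamma}\big|\le\sqrt n\,\big[r^2+(3a+1)\lambda\big]\|\hat m-m\|_{\mathcal F}+\sqrt{\|v\|_\infty/\delta}\;\|\hat\gamma-\tilde\gamma\|_n. \tag{7}$$

### 2.2 Recovering the original bounds

This implies Theorem 2 of HW, with their universal constants equal to $c_0=1$, $c_1=1/64$ and $c_2=1/50$. Their probability bound, $1-4\delta-3\exp(-c_2nr_1^2/M^2)$, is smaller than ours.

Their bound on $\|\hat\gamma-\tilde\gamma\|_n^2$ is $6(r^4/\lambda+ar^2)\vee8r^2$. Averaging its two branches with weights $2/3$ and $1/3$ already gives at least the bound in (6).

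Their remainder bound, stated on the event $\|\hat m-m\|_{\mathcal F}\le s_{\mathcal F}$, is a noise term plus two nonnegative bias terms. The first bias term is at least

$$\sqrt{2n}\,s_{\mathcal F}\,\big[216(r^2+\lambda a)\vee288\lambda\big],$$

which dominates the bias term in (7). The second is therefore unnecessary.

The noise terms agree after one misprint is corrected: HW display $\|v\|_\infty$ where Chebyshev's inequality gives $\|v\|_\infty^{1/2}$. The square root is needed, as one sees by taking $\hat m=m$ and scaling $\varepsilon$ toward zero.

## References

S. Athey, G. W. Imbens, and S. Wager. Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B*, 80:597–623, 2018.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *The Annals of Statistics*, 33:1497–1537, 2005.

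M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20:1411–1421, 2004.

J. Flemming. Solution smoothness of ill-posed equations in Hilbert spaces: Four concepts and their cross connections. *Applicable Analysis*, 91:1029–1044, 2012.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

D. A. Hirshberg, A. Maleki, and J. R. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *The Annals of Statistics*, 49:3206–3227, 2021. arXiv:1712.00038.

N. Kallus. Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62):1–54, 2020.

J. Kong. On the asymptotics of the minimax linear estimator. arXiv:2510.16661, 2025.

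A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Proof of Finite Sample Results

### A.1 Two deterministic lemmas

**Lemma 3.** *Let $\ell$ be a linear functional on $\operatorname{span}\mathcal F$ satisfying (5) with $A,B\ge0$. Then there is $u\in\mathbb R^n$ with $\|u\|_n\le B$ and*

$$|\ell(f)-\langle u,f\rangle_n|\le A\|f\|_{\mathcal F}\quad\text{for all }f\in\operatorname{span}\mathcal F.$$

*Proof.* In $\mathbb R^n\times\mathbb R$, the convex set $C=\{(f,\ell(f)-A):f\in\mathcal F\}$ is disjoint from the open convex cone $U=\{(x,s):s>B\|x\|_n\}$. Choose a nonzero linear form $\Lambda$ with $\sup_C\Lambda\le\inf_U\Lambda$. The infimum is zero because $U$ is a cone, and $\Lambda>0$ on $U$ because $U$ is open.

Since $(0,1)\in U$, we may rescale so that $\Lambda(x,s)=s-\langle u,x\rangle_n$. Taking $x=u$ and $s\downarrow B\|u\|_n$ gives $\|u\|_n\le B$. The inequality $\Lambda\le0$ on $C$ says that $\ell(f)-\langle u,f\rangle_n\le A$ on $\mathcal F$. Symmetry and homogeneity give the claim. ∎

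**Lemma 4.** *For every $\gamma\in\mathbb R^n$ and $g\in\operatorname{span}\mathcal F$, with $a=\|g\|_{\mathcal F}$,*

$$\|\hat\gamma-g\|_n^2+\frac{(I(\hat\gamma)-\lambda a)^2}{\lambda}\le\|\gamma-g\|_n^2+\frac{I(\gamma)^2}{\lambda}-2L_\gamma(g)+\lambda a^2.$$

*Proof.* The two terms involving $\langle\gamma,g\rangle_n$ on the right cancel. The right side is therefore $\|\gamma\|_n^2+I(\gamma)^2/\lambda$ plus a quantity that does not depend on $\gamma$, so it is minimized at $\hat\gamma$. Its value there is at least the left side, because $L_{\hat\gamma}(g)\le aI(\hat\gamma)$. ∎

### A.2 The regularized representer

We turn to Theorem 2. The image of $\mathcal F$ in $L_2(Q)$ is closed, bounded and absolutely convex, so its gauge is convex and lower semicontinuous. With that gauge as the penalty, the criterion defining $\tilde\gamma$ is proper, lower semicontinuous and strongly convex on a Hilbert space. It thus has a unique minimizer. If the minimizer has gauge $a$, it has a representative $\tilde\gamma\in a\mathcal F$ by closedness. This representative minimizes the original criterion, since passing to $L_2(Q)$ cannot increase the gauge.

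For $f\in\mathcal F$ and $t>0$, we have $\|\tilde\gamma+tf\|_{\mathcal F}\le a+t$. Comparing $\tilde\gamma$ with $\tilde\gamma+tf$ and with $(1\pm t)\tilde\gamma$, and letting $t\downarrow0$, gives

$$\langle\gamma_\psi-\tilde\gamma,f\rangle_Q\le\lambda a\quad(f\in\mathcal F),\qquad\langle\gamma_\psi-\tilde\gamma,\tilde\gamma\rangle_Q=\lambda a^2. \tag{8}$$

Define $\ell(f)=(P_n-P)h_{\bar\gamma}(\cdot,f)$, noting that $\bar\gamma$ is nonrandom. Since $Ph(\cdot,f)=\langle\gamma_\psi,f\rangle_P$, either choice of $Q$ gives

$$L_{\tilde\gamma}(f)=\ell(f)+\langle\gamma_\psi-\tilde\gamma,f\rangle_Q\qquad(f\in\operatorname{span}\mathcal F). \tag{9}$$

### A.3 Empirical process bounds

We use three standard inequalities.

- *Symmetrization:* $\mathbb E\sup_{g\in\mathcal G}|(P_n-P)g|\le2R_n(\mathcal G)$ (van der Vaart and Wellner, 1996, Lemma 2.3.1).
- *Contraction:* if $\mathcal G$ is uniformly bounded by $M$, then $R_n(\{g^2:g\in\mathcal G\})\le4MR_n(\mathcal G)$ (ibid., Proposition A.3.2).
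- *Talagrand's inequality:* if the functions in $\mathcal G$ take values in $[0,b]$ and have variance at most $w$, then with probability at least $1-e^{-x}$,
$$\sup_{g\in\mathcal G}(P-P_n)g\le4R_n(\mathcal G)+\sqrt{2wx/n}+4bx/(3n)$$
(Bartlett, Bousquet and Mendelson, 2005, Theorem 2.1 with $\alpha=1$).

We may assume $0<r<\infty$, as the probability statement is otherwise vacuous. The inequalities defining $r_1$ and $r_2$ both hold at $s=r$. Indeed, $\mathcal F_r\subseteq(1\vee r/s)\mathcal F_s$, so a complexity bound $cs^2$ at radius $s$ gives the bound $c(r\vee s)^2$ at radius $r$. Now let $s$ tend to the relevant infimum.

By symmetrization and Markov's inequality, with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F_r}|\ell(f)|\le r^2. \tag{10}$$

Apply Talagrand's inequality and contraction to $\{f^2:f\in\mathcal F_r\}$, with $b=M^2$, $w=M^2r^2$ and $x=nr^2/(50M^2)$. With probability at least $1-e^{-x}$,

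$$\sup_{f\in\mathcal F_r}(P-P_n)f^2\le\Big(\frac14+\frac15+\frac2{75}\Big)r^2\le\frac{r^2}2. \tag{11}$$

On these two events, (5) holds with $A=r^2$ and $B=\sqrt2\,r$. For $f\in\mathcal F_r$, this follows from (10). For any other $f\in\mathcal F$, the function $f'=rf/\|f\|_P$ lies in $\mathcal F_r$ and has $\|f'\|_n\ge r/\sqrt2$ by (11). Hence $\ell(f')\le r^2\le\sqrt2\,r\|f'\|_n$, and homogeneity gives $\ell(f)\le\sqrt2\,r\|f\|_n$.

### A.4 Completing the proof

On the events (10) and (11), take $u$ from Lemma 3 and put $\gamma=\tilde\gamma+u$. By (9),

$$L_\gamma(f)=\big[\ell(f)-\langle u,f\rangle_n\big]+\langle\gamma_\psi-\tilde\gamma,f\rangle_Q.$$

Lemma 3 and (8) therefore give

$$\|\gamma-\tilde\gamma\|_n^2\le2r^2,\qquad I(\gamma)\le r^2+\lambda a,\qquad L_\gamma(\tilde\gamma)\ge\lambda a^2-ar^2.$$

Substituting these in Lemma 4 with $g=\tilde\gamma$, the terms in $\lambda a^2$ cancel and leave

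$$\|\hat\gamma-\tilde\gamma\|_n^2+\frac{(I(\hat\gamma)-\lambda a)^2}{\lambda}\le\frac{r^4}\lambda+(4a+2)r^2\le\frac{(r^2+(2a+1)\lambda)^2}{\lambda}.$$

This proves both bounds in (6). Applying (4) to $\tilde\gamma$ gives (7), at a further cost of $\delta$ in probability. ∎

## Appendix B: Asymptotics

### B.1 Asymptotic linearity

We use two standard facts about a Donsker class $\mathcal G$ containing zero (van der Vaart and Wellner, 1996, Section 2.1.2 and Lemma 2.10.14).

1. The supremum of $|(P_n-P)g|$ over $\mathcal G$ is $O_P(n^{-1/2})$. Its supremum over $\{g\in\mathcal G:\|g\|_P\le\rho_n\}$ is $o_P(n^{-1/2})$ whenever $\rho_n\to0$.
2. If $\mathcal G$ is uniformly bounded, then $\sup_{g\in\mathcal G}|(P_n-P)g^2|=o_P(1)$.

*Proof of Theorem 1(a) and (b).* Let $\ell=L_{\gamma_\psi}$. By the definition of $\gamma_\psi$,

$$\ell(f)=(P_n-P)h(\cdot,f)-(P_n-P)(\gamma_\psi f).$$

Inequality (5) holds with

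$$A=\sup\{\ell(f):f\in\mathcal F,\ \|f\|_n\le n^{-1/4}\},\qquad B=n^{1/4}\sup_{f\in\mathcal F}\ell(f).$$

Fact 1 gives $B=o_P(1)$. By fact 2, there is a deterministic sequence $\rho_n\to0$ such that, with probability tending to one, the functions in the definition of $A$ all lie in $\mathcal F_{\rho_n}$. Uniformly over this set, $\|h(\cdot,f)\|_P\to0$ by assumption. The same is true of $\|\gamma_\psi f\|_P$, because for every $K$,

$$\|\gamma_\psi f\|_P\le K\rho_n+M\,\|\gamma_\psi1\{|\gamma_\psi|>K\}\|_P.$$

Thus $A=o_P(n^{-1/2})$ by fact 1. Lemma 3 now provides weights $\gamma=\gamma_\psi+u$ with $\|u\|_n\le B$ and $I(\gamma)\le A$.

Fix $\eta>0$, choose a nonrandom $g\in\operatorname{span}\mathcal F$ with $\|g-\gamma_\psi\|_P<\eta$, and let $a=\|g\|_{\mathcal F}$. Lemma 4 and the bound $|L_\gamma(g)|\le aA$ give

$$\|\hat\gamma-g\|_n^2+\frac{(I(\hat\gamma)-\lambda a)^2}{\lambda}\le\big(\|\gamma_\psi-g\|_n+B\big)^2+\frac{(A+\lambda a)^2}{\lambda}.$$

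Since $\lambda=\sigma^2/n$, the right side converges in probability to $\|\gamma_\psi-g\|_P^2<\eta^2$. So, with probability tending to one,

$$\|\hat\gamma-\gamma_\psi\|_n\le2\eta,\qquad I(\hat\gamma)\le\eta\sqrt\lambda+\lambda a\le2\eta\sigma/\sqrt n.$$

As $\eta$ was arbitrary, this proves (a). Part (b) follows from (4), applied to $\gamma_\psi$, and the central limit theorem. ∎

### B.2 Regularity and efficiency

A path $(P_t)_{0<t\le t_0}$ has score $g$ if

$$\int\Big[t^{-1}\big(\sqrt{dP_t}-\sqrt{dP}\big)-\tfrac12g\sqrt{dP}\Big]^2\to0\quad\text{as }t\downarrow0.$$

Every score is square integrable with mean zero. One-sided paths suffice, since paths with scores $g$ and $-g$ can be joined. Write $\chi(P_t)=P_th(\cdot,m_t)$ for the estimand along a path, and define

$$Dg=\mathbb E[\varepsilon g\mid Z],\qquad\mathcal T=\{g\in L_2(P):Pg=0,\ Dg\in\overline{\mathcal M}\}.$$

By the conditional Cauchy–Schwarz inequality, $\|Dg\|_P\le\|v\|_\infty^{1/2}\|g\|_P$. Hence $\mathcal T$ is a closed linear space.

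**Lemma 5.** *Under the assumptions of Theorem 1(c), every admissible path has its score in $\mathcal T$. Conversely, each $g\in\mathcal T$ is the score of an admissible path for which*

$$t^{-1}\big(\chi(P_t)-\chi(P)\big)\to P(\iota g). \tag{12}$$

*Proof.* **Scores lie in $\mathcal T$.** Take an admissible path with score $g$ and a bounded $f\in\mathcal M^\perp$. Put $k_t=f(z)(y-m_t(z))$ and $k=f\varepsilon$. Then $P_tk_t=0$ and $Pk_t=\langle f,m-m_t\rangle_P=0$.

Along a sequence $t\downarrow0$, take densities $p_t,p$ with respect to a common measure $\mu$. By admissibility, $K_t=k_t(\sqrt{p_t}+\sqrt p)$ is bounded in $L_2(\mu)$. Also $k_t\sqrt p\to k\sqrt p$ and $\sqrt{p_t}\to\sqrt p$ in $L_2(\mu)$, so

$$\int K_t\,\phi\sqrt p\,d\mu\to2P(k\phi)$$

for every bounded $\phi$. Boundedness of $K_t$ extends this limit to all $\phi\in L_2(P)$, including $g$. Therefore

$$0=t^{-1}(P_t-P)k_t=\int K_t\,\frac{\sqrt{p_t}-\sqrt p}{t}\,d\mu\to P(kg)=\langle f,Dg\rangle_P.$$

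Such functions $f$ are dense in $\mathcal M^\perp$, so $Dg\in\overline{\mathcal M}$.

**Construction of a path.** Let $g\in\mathcal T$. Take a sequence of bounded mean-zero functions converging to $g$, and a sequence in $\mathcal M$ converging to $Dg$, both in $L_2(P)$. Let $g_t$ and $b_t$ run through these sequences as $t\downarrow0$, slowly enough that

$$t\|g_t\|_\infty\big(1+P|h(\cdot,b_t)|\big)\to0. \tag{13}$$

We restrict to small $t$, so that $t\|g_t\|_\infty\le1/2$. The path $dQ_t=(1+tg_t)\,dP$ has score $g$, because

$$\frac{\sqrt{1+tg_t}-1}{t}=\frac{g_t}{1+\sqrt{1+tg_t}}\to \frac g2\quad\text{in }L_2(P).$$

Its regression function is $m+tw_t$, where $w_t=Dg_t/(1+t\,\mathbb E[g_t\mid Z])\to Dg$ in $L_2(P)$.

We move this regression function into $\mathcal M$ by occasionally shifting the outcome. Put $d_t=b_t-w_t$ and $\eta_t=\|d_t\|_P+t$, so that $\eta_t\to0$. Draw $(Y,Z)\sim Q_t$ and, independently, $\xi\sim\text{Bernoulli}(t^2\eta_t)$. Let $P_t$ be the law of

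$$(Y+S_t,\ Z),\qquad S_t=\frac{\xi\,d_t(Z)}{t\eta_t}.$$

Its regression function is $m_t=m+tw_t+td_t=m+tb_t$, which lies in $\mathcal M$ and converges to $m$. Its score is still $g$, since

$$\int\big(\sqrt{dP_t}-\sqrt{dQ_t}\big)^2\le\int|dP_t-dQ_t|\le2t^2\eta_t=o(t^2).$$

Its residual is $\varepsilon+S_t-tb_t$. Since $Q_t\le2P$, the variable $\varepsilon^2$ is uniformly integrable under the laws $Q_t$, and $\mathbb ES_t^2\le2\eta_t$. Thus $S_t-tb_t\to0$ in mean square. For $t$ bounded away from zero, only finitely many $g_t$ and $b_t$ occur, so $|S_t-tb_t|$ is dominated by a single square integrable function of $Z$. The squared residuals are therefore uniformly integrable, and the path is admissible.

**The derivative.** The laws $P_t$ and $Q_t$ have the same $Z$-marginal, so

$$\frac{\chi(P_t)-\chi(P)}t=P[g_th(\cdot,m)]+\psi(b_t)+tP[g_th(\cdot,b_t)].$$

The first term converges to $P[gh(\cdot,m)]$, as $V<\infty$ makes $h(\cdot,m)$ square integrable. Since $\mathcal M\subseteq\overline{\operatorname{span}}\,\mathcal F$, the second equals $\langle\gamma_\psi,b_t\rangle_P$ and converges to $\langle\gamma_\psi,Dg\rangle_P=P(\gamma_\psi\varepsilon g)$. The third vanishes by (13). As $Pg=0$, the limits sum to $P(\iota g)$. ∎

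*Proof of Theorem 1(c).* Consider a path with score $g$. By local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Example 6.7), the expansion (2) implies

$$\sqrt n\big(\hat\psi-\chi(P)\big)\Rightarrow N\big(P(\iota g),V\big)\quad\text{under }P_{1/\sqrt n}^{\,n}.$$

By Lemma 5, the tangent set is $\mathcal T$, and each of its elements has a path satisfying (12). Along every such path, $\sqrt n(\hat\psi-\chi(P_{1/\sqrt n}))\Rightarrow N(0,V)$. This is regularity.

Next, $P\iota=0$ and $D\iota=v\gamma_\psi$. So $v\gamma_\psi\in\overline{\mathcal M}$ implies $\iota\in\mathcal T$. When the derivative on a linear tangent set is represented by an element $\iota$ of that set, the convolution theorem (ibid., Theorem 25.20) states that the limit law of every regular estimator is a convolution of $N(0,P\iota^2)$ with some probability law. Our estimator has limit $N(0,P\iota^2)$, so it is efficient. ∎

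Finally, we justify Remark 2. Suppose that some estimator is regular along every admissible path. Given an admissible path $P'_t$, let $P_t$ be the path from Lemma 5 with the same score. Their Hellinger distance is $o(t)$, so their $n$-fold products at $t=n^{-1/2}$ merge in total variation. Regularity of the supposed estimator along both paths then forces

$$\sqrt n\big(\chi(P'_{1/\sqrt n})-\chi(P_{1/\sqrt n})\big)\to0.$$

Hence $\hat\psi$ has the limit $N(0,V)$ along $P'_t$ as well.

The supposition can fail, which is why the standard convention is needed. Let $Z$ be uniform on $[0,1]$, let $Y$ be independent standard normal, let $h(z,f)=f(z)$, and let $\mathcal M$ contain all square integrable functions. The path $(1-t^3)P+t^3\delta_{(t^{-3},0)}$ is admissible with score zero, yet it moves $\chi$ from $0$ to $1$. No estimator is regular along both this path and the constant one.
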